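# Approximating multivariate coherent risk constraints for nonnegative losses: a cube-root algorithm and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate risk constraint requires a random vector to be no riskier than a benchmark under every weighting of the criteria in a given polytope. The main obstacle to solving such models is the nonconvex search for a violated weighting. We study how well this search can be carried out in polynomial time, for nonnegative losses, nonnegative weights and $n$ equally likely scenarios. Comparing means and worst cases finds the largest relative violation within a factor of $\sqrt n$. We give a randomized algorithm, based on linear programming, that achieves the factor $n^{1/3}$, up to logarithms in the problem dimensions, for every law invariant coherent risk measure. Under the randomized exponential time hypothesis the exponent $1/3$ is optimal, already for conditional value-at-risk (CVaR) at level $n^{-1/3}$. For each fixed law invariant coherent risk measure we also determine the exact threshold for constant-factor approximation, assuming $\mathrm P\ne\mathrm{NP}$. It equals $1/\alpha$ for CVaR at level $\alpha$, and it equals one only for mixtures of the mean and the worst case. The lower bounds concern an unbounded number of criteria.

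**Keywords:** multivariate risk-aversion; conditional value-at-risk; coherent risk measures; cut generation; approximation algorithms; lift-and-project

---

## 1. Introduction

When a decision is judged by several uncertain criteria, there is often no agreement on how to weight them. One response is to require that the decision be preferable to a benchmark for a whole set of weight vectors. Dentcheva and Ruszczyński (2009) developed this approach for second-order stochastic dominance (SSD) with all nonnegative weights, and Homem-de-Mello and Mehrotra (2009) allowed polyhedral weight sets. Noyan and Rudolf (2013) replaced SSD by the less restrictive comparison of conditional value-at-risk (CVaR), and also considered other coherent risk measures.

These models are solved by generating violated weight vectors one at a time. Finding one means optimizing a difference of convex functions. Noyan and Rudolf use a mixed integer program for this step, and it takes more than 99% of the running time on their larger instances. Later work has supplied stronger formulations and other numerical methods (Küçükyavuz and Noyan, 2016; Dentcheva and Wolfhagen, 2015), or has moved to different preference relations that are easier to check (Armbruster and Luedtke, 2015; Light, 2026).

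The step is closely related to maximizing a norm over a polytope, so exact intractability is to be expected (Bodlaender et al., 1990; Brieden, 2002). The more informative question is what a polynomial-time method can guarantee. For convex bodies given by oracles, square-root factors are optimal for the Euclidean radius (Brieden et al., 2001) and for zonotope containment (Eisenbrand et al., 2026), up to logarithms. For multivariate risk constraints on $n$ scenarios, a factor of $\sqrt n$ follows from looking only at means and worst cases (Observation 2.1). We are not aware of an earlier improvement of this exponent, or of an earlier sharp lower bound.

In this paper we identify the optimal exponent, subject to a standard complexity assumption. Throughout, losses and weights are nonnegative, scenarios are equally likely, and the weight polytope is given by explicit inequalities. The *violation factor* is the largest ratio, over all admissible weights, of the risk of the decision to the risk of the benchmark. Our contributions are the following.

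- For every law invariant coherent risk measure, a randomized polynomial-time algorithm finds a weight vector that attains the violation factor within $O\big((n\log(n+d+m))^{1/3}\log^2n\big)$. Here $d$ is the number of criteria and $m$ is the number of inequalities on the weights (Theorem 3.1). For linear models, this gives a polynomial-time optimization method that exceeds the benchmark risk by a factor of at most the same order (Corollary 3.1).
- Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves $n^{1/3-\varepsilon}$, even with additional polylogarithmic factors. This holds for CVaR at level $n^{-1/3}$ with the full simplex of weights (Theorem 4.1). In the hard instances $d$ is superpolynomial in $n$, and the algorithm is allowed time polynomial in both.
- For a fixed law invariant coherent risk measure $\rho$ we give a formula for a threshold $\kappa(\rho)\in[1,\infty]$. Every larger constant factor is achievable, given an evaluation oracle for $\rho$, and every smaller one is NP-hard (Theorem 5.1). Unless $\mathrm P=\mathrm{NP}$, only mixtures of the mean and the worst case can be enforced exactly in polynomial time (Corollary 5.1).

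Several of our tools are known. The algorithm uses the relaxation of Sherali and Adams (1990) and Lovász and Schrijver (1991), and it belongs to the family of reweighting methods of Barak et al. (2014). The reduction from symmetric norms to sums of largest entries is standard (see, e.g., Chakrabarty and Swamy, 2019). A cube root also appears in the label cover algorithm of Charikar et al. (2011), where it is measured in the total number of labels. Our lower bound for the exponent combines random blocks of variables, as in Aaronson et al. (2014) and Dinur and Manurangsi (2018), with the container argument of Kleitman and Winston (1982). The result for fixed risk measures encodes label cover linearly, in the manner of Dinur and Steurer (2014) and Briët et al. (2017).

The paper proceeds as follows. Section 2 defines the problem and collects elementary bounds. Section 3 presents the algorithm, and Section 4 shows that its exponent is optimal. Section 5 treats fixed risk measures, and Section 6 concludes.

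## 2. Basic concepts and fundamental results

We first introduce the risk measures under study and the quantity to be approximated.

**Remark 2.1** *Random variables represent losses, so smaller values are preferred. This reverses the sign convention of Noyan and Rudolf (2013), and it makes ratios of risks meaningful.*

### 2.1 Coherent risk measures

A loss on $n$ equally likely scenarios is a vector $L\in\mathbb R^n$. We write $L_{[k]}$ for its $k$th largest entry, $T_k(L)$ for the sum of its $k$ largest entries, and $[n]=\{1,\dots,n\}$.

A *risk measure* $\rho$ is always assumed to be law invariant and coherent (Artzner et al., 1999). That is, it depends only on the distribution of $L$, it is monotone, subadditive and positively homogeneous, and $\rho(L+a)=\rho(L)+a$ for constants $a$. The main example is $\mathrm{CVaR}_\alpha$, the average of the worst $\alpha$-fraction of outcomes. In particular, $\mathrm{CVaR}_{k/n}=T_k/k$. By Rockafellar and Uryasev (2000),

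$$T_k(L)=\min\Big\{k\eta+\sum_{i=1}^n u_i\ :\ u_i\ge L_i-\eta,\ u_i\ge0,\ i\in[n]\Big\}. \tag{1}$$

Let $\varphi(t)$ be the risk of the indicator of an event of probability $t$, and put $\varphi_k=\varphi(k/n)$. Let $\mathcal K=\{1,2,4,\dots\}\cap[n]$ and $K=|\mathcal K|=1+\lfloor\log_2n\rfloor$.

**Proposition 2.1** *For $L\in\mathbb R^n_+$ and $k\in[n]$ we have $\mathbb E(L)\le\rho(L)\le\max L$, hence $k/n\le\varphi_k\le1$, and*

$$\frac{\varphi_k}{k}\,T_k(L)\ \le\ \rho(L)\ \le\ \sum_{j\in\mathcal K}\varphi_j\,L_{[j]}. \tag{2}$$

*Proof.* Averaging $L$ over permutations does not increase $\rho$. Together with monotonicity, this gives the first claim. For the lower bound in (2), set all but the $k$ largest entries to zero and then average these $k$ entries. For the upper bound, note that the entries of ranks $j,\dots,2j-1$ number at most $j$ and are at most $L_{[j]}$. Now use subadditivity over $j\in\mathcal K$. □

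### 2.2 Multivariate risk constraints

Let $X,Y\in\mathbb Q_+^{n\times d}$ list the realizations of the outcome vector and the benchmark vector, one scenario per row. We assume $n\ge2$ and that no column of $Y$ is zero. Let $C$ be a nonempty polytope, defined by $m$ rational inequalities inside the simplex $\Delta=\{\mathbf c\in\mathbb R^d_+:\sum_jc_j=1\}$.

**Definition 2.1** *The* violation factor *of $X$ is*

$$\tau(X)=\max_{\mathbf c\in C}\frac{\rho(X\mathbf c)}{\rho(Y\mathbf c)}.$$

The multivariate risk constraint, namely $\rho(X\mathbf c)\le\rho(Y\mathbf c)$ for all $\mathbf c\in C$, reads $\tau(X)\le1$. The function $\tau$ is convex in $X$, and the ratio does not change when $\mathbf c$ is scaled. An algorithm *approximates $\tau$ within $\Gamma$* if it outputs a number in $[\tau/\Gamma,\tau]$, with probability at least $2/3$ if it is randomized.

**Observation 2.1** *Since $\rho(L)\le\min\{\max L,\ n\varphi_1\mathbb E(L)\}$, the quantity $\max\{\mathbb E(L),\varphi_1\max L\}$ lies between $\rho(L)/\sqrt n$ and $\rho(L)$. Using it in the numerator approximates $\tau$ within $\sqrt n$ through $n+1$ convex fractional programs. For $\mathrm{CVaR}_\alpha$, the mean alone gives the factor $1/\alpha$ through one linear program.*

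## 3. Solution methods

This section develops the cube-root algorithm. We begin with a rounding theorem for arbitrary polyhedra, and then apply it to cut generation and to optimization.

### 3.1 Rounding a lifted linear program

Consider a rational polyhedron $Q=\{\mathbf y:s_j(\mathbf y)\ge0,\ j\in[N]\}$, where the $s_j$ are affine. Some $n$ coordinates of $\mathbf y$ form a distinguished vector $\mathbf w$. For a given $k\in[n]$, we assume that the list of the $s_j$ contains the constant $1$, all $w_i$ and $1-w_i$, and $\pm(\sum_iw_i-k)$. Put

$$g=\big\lceil(n\lceil\log_2N\rceil)^{1/3}\big\rceil .$$

**Proposition 3.1** *There is a randomized polynomial-time procedure that returns a point of $Q$ or reports failure. If $Q$ contains a point with $\mathbf w\in\{0,1\}^n$, then with probability at least $1/2$ it returns a point with $T_k(\mathbf w)\ge k/(120g)$.*

*Proof.* Find a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most two in $\mathbf y$ such that

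$$\widetilde{\mathbb E}[1]=1,\qquad \widetilde{\mathbb E}[s_js_l]\ge0\quad(j,l\in[N]),\qquad \widetilde{\mathbb E}[w_i^2]=\widetilde{\mathbb E}[w_i]\quad(i\in[n]). \tag{3}$$

This is a linear program of polynomial size. Under the hypothesis it is feasible, since evaluation at the integral point is a solution.

Call $j$ *active* if $\widetilde{\mathbb E}[s_j]>0$. For active $j$ define $\mathbf y^j=\widetilde{\mathbb E}[s_j\mathbf y]/\widetilde{\mathbb E}[s_j]$, which lies in $Q$ by (3), and let $\mathbf w^j$ be its distinguished part. Two special cases will be used:

- The constant function gives the vector $\mathbf p=\widetilde{\mathbb E}[\mathbf w]$.
- If $s_j=w_i$ and $p_i>0$, then $w^j_i=1$.

For inactive $j$ we have $0\le\widetilde{\mathbb E}[s_jw_i]\le\widetilde{\mathbb E}[s_j]=0$ for every $i$.

If some active $j$ satisfies $T_k(\mathbf w^j)\ge k/(6g)$, return $\mathbf y^j$. Suppose that none does. Some $p_i$ is positive, so the second special case gives $k>6g$. Also $T_k(\mathbf p)\ge k^2/n$, which gives $k<n/(6g)$. Since $g^3\ge n$, it follows that

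$$T_k(\mathbf w^j)<\frac k{6g}<\frac n{36g^2}\le g\qquad\text{for all active }j.$$

Call the coordinates of $\mathbf w^j$ outside its $k$ largest *light*. Each light coordinate is below $1/(6g)$, and their sum lies between $k-g$ and $k$.

*Sampling.* Form $I\subset[n]$ by including each index independently with probability $k/n$. For active $j$, let $S_j$ be $n/k$ times the sum of the light coordinates of $\mathbf w^j$ indexed by $I$. This is a sum of independent nonnegative variables. Its mean is at least $k-g$, and the second moments of the summands add up to at most $n/(6g)$.

For independent nonnegative $Z_i$, the probability that $\sum Z_i$ falls at least $t$ below its mean is at most $\exp(-t^2/(2\sum\mathbb EZ_i^2))$ (Maurer, 2003). Hence

$$\mathbb P(S_j<k-2g)\le\exp(-3g^3/n)\le N^{-3}.$$

So the event $\mathcal G$ that $S_j\ge k-2g$ for all active $j$ has probability at least $1-N^{-2}$.

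*Reweighting.* Define the affine function

$$\pi(\mathbf y)=\frac nk\sum_{i\in I}w_i-k+2g .$$

This function may be negative on parts of $Q$. On $\mathcal G$, however, $\widetilde{\mathbb E}[\pi s_j]=\pi(\mathbf y^j)\widetilde{\mathbb E}[s_j]\ge0$ for active $j$. For inactive $j$ we have $\widetilde{\mathbb E}[\pi s_j]=0$.

Now let $i\in I$ with $p_i>0$, and let $s_j=w_i$. The coordinate $w^j_i=1$ is not light, so $\pi(\mathbf y^j)\ge n/k$ on $\mathcal G$. Applying $\mathcal G$ also to $\mathbf p$, we obtain

$$\sum_{i\in I}\widetilde{\mathbb E}[\pi w_i]\ \ge\ \frac nk\sum_{i\in I}p_i\ \ge\ k-2g\ \ge\ \frac{2k}3. \tag{4}$$

As $\widetilde{\mathbb E}[\pi(1-w_i)]\ge0$ for all $i$, (4) shows that $\widetilde{\mathbb E}[\pi]>0$. Therefore, on $\mathcal G$, the point $\hat{\mathbf y}=\widetilde{\mathbb E}[\pi\mathbf y]/\widetilde{\mathbb E}[\pi]$ belongs to $Q$. The procedure returns $\hat{\mathbf y}$ whenever it is defined and lies in $Q$.

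*Normalization.* Over the choice of $I$, the number $\widetilde{\mathbb E}[\pi]$ has mean $2g$. It is always at least $-k$, and it is positive on $\mathcal G$. Its positive part thus has mean at most $2g+kN^{-2}\le3g$. By Markov's inequality, each of the events $\widetilde{\mathbb E}[\pi]>15g$ and $|I|>5k$ has probability at most $1/5$.

Since $N\ge k>6$, with probability at least $1/2$ neither event occurs and $\mathcal G$ holds. In that case (4) yields

$$T_k(\hat{\mathbf w})\ge\frac15\sum_{i\in I}\hat w_i\ge\frac15\cdot\frac{2k/3}{15g}\ge\frac k{120g}.\qquad\square$$

### 3.2 A cut generation algorithm

The algorithm accesses $\rho$ only through the numbers $\varphi_k$, $k\in\mathcal K$. We assume that they are rational and part of the input. Lower estimates within a constant factor would only change the constants below. Define

$$P=\{\mathbf c\in\operatorname{cone}(C):\ \varphi_kT_k(Y\mathbf c)\le k\ \text{ for all }k\in\mathcal K\}.$$

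This set is bounded, and by (1) it is the projection of an explicit polyhedron. For $\mathbf c\in\operatorname{cone}(C)$, Proposition 2.1 gives

$$\rho(Y\mathbf c)\le1\ \Longrightarrow\ \mathbf c\in P\ \Longrightarrow\ \rho(Y\mathbf c)\le K. \tag{5}$$

For $k\in\mathcal K$ and $h>0$, let $Q_{k,h}$ be the polyhedron described by

$$\mathbf c\in P,\qquad X\mathbf c\ge h\mathbf w,\qquad \mathbf w\in[0,1]^n,\qquad\sum_iw_i=k,$$

including the auxiliary variables from (1). It has $N=O(d+m+n\log n)$ inequalities.

---

**Algorithm 1** Approximate cut generation

1. Compute $M=\max_i\max_{\mathbf c\in P}(X\mathbf c)_i$. If $M=0$, then $\tau(X)=0$; stop.
2. For every $k\in\mathcal K$ and every $h=M2^{-j}$ with $0\le j\le\lceil\log_2(nK^2)\rceil$, apply Proposition 3.1 twice to $Q_{k,h}$.
3. Among the resulting pairs $(\mathbf c,k)$, return one that maximizes $\sigma=\varphi_kT_k(X\mathbf c)/(kK)$, together with $\sigma$.

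---

**Theorem 3.1** *Under the assumptions of Section 2.2, Algorithm 1 runs in polynomial time for every law invariant coherent risk measure. Any output satisfies $\sigma\le\rho(X\mathbf c)/\rho(Y\mathbf c)\le\tau(X)$. With probability at least $3/4$ it also satisfies $\sigma\ge\tau(X)/\Gamma$, where*

$$\Gamma=240gK^2=O\big((n\log(n+d+m))^{1/3}\log^2n\big).$$

*Proof.* The upper bound on $\sigma$ follows from (2) and (5).

For the lower bound, scale an optimal weight vector $\mathbf c^*$ so that $\rho(Y\mathbf c^*)=1$. Put $L=X\mathbf c^*$ and $\tau=\tau(X)=\rho(L)$. Then $\mathbf c^*\in P$, and by (2) some $k\in\mathcal K$ satisfies $\varphi_kL_{[k]}\ge\tau/K$.

Applying (2) and (5) to a vector attaining $M$ gives $\tau\ge\varphi_1M/K\ge M/(nK)$. Hence $M/(nK^2)\le L_{[k]}\le M$, and one of the values $h$ in Step 2 satisfies $L_{[k]}/2\le h\le L_{[k]}$.

For this pair $(k,h)$, the polyhedron $Q_{k,h}$ contains a point given by $\mathbf c^*$ and the indicator of the $k$ largest entries of $L$. With probability at least $3/4$, Proposition 3.1 therefore supplies a point with $T_k(X\mathbf c)\ge hT_k(\mathbf w)\ge hk/(120g)$. Consequently

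$$\sigma\ge\frac{\varphi_kh}{120gK}\ge\frac{\tau}{240gK^2}.\qquad\square$$

### 3.3 Optimization under the risk constraint

Let $Z$ be a rational polytope of decisions. Let $\mathbf z\mapsto X(\mathbf z)$ be a rational affine map with $X(\mathbf z)\ge0$ on $Z$. We consider

$$\max\{\mathbf f^T\mathbf z\ :\ \tau(X(\mathbf z))\le1,\ \mathbf z\in Z\}. \tag{6}$$

**Corollary 3.1** *Given a rational target $t$, a randomized polynomial-time algorithm does one of the following with probability at least $2/3$. It returns $\mathbf z\in Z$ with $\mathbf f^T\mathbf z\ge t$ and $\tau(X(\mathbf z))\le2\Gamma$, or it correctly reports that no feasible solution of (6) reaches $t$.*

*Proof.* Let $Z_t=\{\mathbf z\in Z:\mathbf f^T\mathbf z\ge t\}$ and $Z'=\{\mathbf z\in Z_t:\tau(X(\mathbf z))\le2\}$. If $Z_t$ is nonempty, run the ellipsoid method (Grötschel et al., 1988) in its affine hull. A center outside $Z_t$ is cut off by an inequality of $Z_t$.

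At a center in $Z_t$, call Algorithm 1, with enough repetitions that all calls succeed with probability at least $2/3$. If $\sigma\le2$, accept the center. Otherwise let $J$ index the $k$ largest entries of $X\mathbf c$. The linear inequality

$$\varphi_k\sum_{i\in J}(X(\mathbf z)\mathbf c)_i\le2kK$$

cuts off the center, and it is valid on $Z'$ by (2) and (5).

On $Z$, the convex function $\tau(X(\mathbf z))$ is bounded by $2^b$, with $b$ polynomial in the input size. If a feasible $\mathbf z^*$ reaches $t$, then $Z'$ contains $\mathbf z^*+2^{-b}(Z_t-\mathbf z^*)$. The usual volume argument then shows that a center is accepted after polynomially many steps. □

## 4. Optimality of the exponent

We now show that the exponent in Theorem 3.1 cannot be lowered. The *randomized exponential time hypothesis* (rETH) states that 3-SAT on $v$ variables has no bounded-error algorithm with running time $2^{o(v)}$. Notation introduced in this section is local to it.

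### 4.1 Preliminaries

A *constraint graph* is a loopless graph whose vertices take values in an alphabet $\Sigma$ and whose edges carry binary constraints. The sparsification lemma (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007), with the standard degree reduction, give the following statement.

**Fact 4.1** *Assume rETH. There are constants $D$ and $\varepsilon_0>0$ and a finite alphabet $\Sigma$ with this property. For no $\delta>0$ can a bounded-error algorithm distinguish in time $2^{O(\ell^{1-\delta})}$, among constraint graphs with $\ell$ vertices and degrees at most $D$, the satisfiable ones from those in which every assignment violates at least $\varepsilon_0\ell$ edges.*

We call graphs of the second kind *far from satisfiable*. We also use the following Chernoff bound for a sum $S$ of independent $[0,1]$-valued variables:

$$\mathbb P(S\ge t)\le2^{-t}\qquad\text{whenever }t\ge6\,\mathbb E(S). \tag{7}$$

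Fix $\eta\in(0,1/3)$ and an integer $r\ge10/\eta$. All asymptotics are for $\ell\to\infty$. Put

$$s=\lceil\ell^{1/10}\rceil,\qquad\beta=s^{-1-\eta},\qquad q=s^r,\qquad k=q^2,\qquad n=q^3 .$$

**Blocks.** Choose $s^2$ vertex sets $B_i$, indexed by $i\in[s]^2$. Each contains each vertex independently with probability $\beta$. By the bounded differences inequality (McDiarmid, 1989), the sizes and counts below deviate from their means by at most $\ell^{0.6}$, with probability $1-o(1)$. Since $\beta^2\ell=\Omega(\ell^{0.7})$, we may assume that for all $i\ne j$

$$|B_i|=(1+o(1))\beta\ell,\qquad|B_i\cap B_j|\le(1+o(1))\beta^2\ell,\qquad e(B_i,B_j)\le2D\beta^2\ell. \tag{8}$$

Here $e(B_i,B_j)$ counts the adjacent pairs in $B_i\times B_j$.

A *labeled block* is a pair $(i,a)$ with $a:B_i\to\Sigma$. Two labeled blocks $(i,a)$ and $(j,a')$ *conflict* if $i\ne j$ and some edge $xy$ with $x\in B_i$, $y\in B_j$ is violated by the values $a(x),a'(y)$.

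**Views.** A *view* is a vector $\mathbf t\in[s]^s$. It selects the $s$ blocks with indices $(j,t_j)$, $j\in[s]$. A *labeling* $f$ of the view assigns values to the union of these blocks and satisfies all edges inside that union. It induces $s$ labeled blocks, no two of which conflict. Let $\mathcal N(\mathbf t,f)$ be the set of the $s^r=q$ ordered $r$-tuples formed from them.

### 4.2 Three lemmas

In this subsection the graph is far from satisfiable and (8) holds. For a nonempty set $\mathcal S$ of labeled blocks, let $I(\mathcal S)$ be the set of indices that occur in it. Let $\nu_{\mathcal S}$ be the distribution that picks $i\in I(\mathcal S)$ uniformly, and then a uniform member of $\mathcal S$ with index $i$.

**Lemma 4.1** *Let $\zeta=\varepsilon_0/(9D)$. If $|I(\mathcal S)|\ge s^{1+2\eta}$, then two independent draws from $\nu_{\mathcal S}$ conflict with probability at least $\zeta$.*

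*Proof.* Write $I=I(\mathcal S)$, and note that $\beta|I|\ge s^\eta\to\infty$. Let $\omega(x)$ be the fraction of indices $i\in I$ with $x\in B_i$. By (8), the average of $\omega$ over the vertices is $(1+o(1))\beta$. The average of $\omega^2$ is at most $(1+o(1))(\beta^2+\beta/|I|)=(1+o(1))\beta^2$. By Chebyshev's inequality, all but $o(\ell)$ vertices have $\omega(x)\ge\beta/2$.

Independently for each such vertex $x$, draw $(i,a)$ from $\nu_{\mathcal S}$ conditioned on $x\in B_i$, and give $x$ the value $a(x)$. Assign the other vertices arbitrarily. An edge $xy$ between two vertices of the first kind is violated with probability at most $4/\beta^2$ times the probability that two unconditioned draws $(i,a),(j,a')$ satisfy $x\in B_i$, $y\in B_j$ and violate this edge.

Let $\zeta'$ be the probability of a conflict. Draws with distinct indices violate no edge unless they conflict, and then they violate at most $2D\beta^2\ell$ edges. Draws with equal indices occur with probability $1/|I|$ and violate at most $2D\beta\ell$ edges. Summing over the edges gives

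$$\varepsilon_0\ell\le o(\ell)+\frac4{\beta^2}\Big(2D\beta^2\ell\,\zeta'+\frac{2D\beta\ell}{|I|}\Big)=(8D\zeta'+o(1))\ell .$$

Thus $\zeta'\ge\zeta$ for large $\ell$. □

The next lemma shows that a short list of labeled blocks, fixed in advance, can explain only a small part of a random view.

**Lemma 4.2** *Let $\Lambda$ be a set of at most $ks$ labeled blocks. With probability at least $1-1/q$ over a uniform view, every labeling of the view induces at most $12s^{2\eta}$ members of $\Lambda$.*

*Proof.* Let $\mathcal M\subset\Lambda$ be free of conflicts. Start from $\mathcal S=\Lambda$ and $F=\emptyset$, and repeat the following while $|I(\mathcal S)|\ge s^{1+2\eta}$.

1. Choose $v\in\mathcal S$ whose conflicting elements have $\nu_{\mathcal S}$-measure at least $\zeta$, by a rule that depends only on $\mathcal S$. Such an element exists by Lemma 4.1.
2. If $v\in\mathcal M$, add it to $F$ and delete from $\mathcal S$ everything that conflicts with it.
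3. Delete $v$ from $\mathcal S$.

Throughout, $\mathcal M\subset F\cup\mathcal S$. A chosen element belongs to $\mathcal M$ exactly when it belongs to the final set $F$. Hence the final $F$ determines the whole run, including the final $\mathcal S$.

To bound $|F|$, let $n_i$ be the number of members of $\mathcal S$ with index $i$, and put

$$\Psi=\sum_{i\in I(\mathcal S)}(1+\ln n_i).$$

Deleting a fraction $\theta$ of the members with index $i$ lowers $\Psi$ by at least $\theta$, also when $\theta=1$. Each addition to $F$ therefore lowers $\Psi$ by at least $\zeta|I(\mathcal S)|\ge\zeta\Psi/(1+\ln|\Lambda|)$. Initially $\Psi\le|\Lambda|$, and $\Psi\ge1$ while the loop runs. Hence $|F|=O(\log^2s)$, and at most $\exp(O(\log^3s))$ sets $F$ can arise.

For each such $F$, the index set $H_F=I(F\cup\mathcal S)$ has at most $2s^{1+2\eta}$ elements. The number of them selected by a uniform view is a sum of independent indicators with mean at most $2s^{2\eta}$. By (7), it is at most $12s^{2\eta}$ for all $F$ simultaneously, except with probability

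$$\exp(O(\log^3s))\,2^{-12s^{2\eta}}\le1/q .$$

Finally, the members of $\Lambda$ induced by a labeling form a conflict-free set $\mathcal M$. Their indices are distinct, are selected by the view, and lie in the corresponding $H_F$. □

We next compress the labels into scenarios. Let $\psi$ map each $r$-tuple of labeled blocks to an independent uniform element of $[n]$. For $A\subset[n]$ and a view $\mathbf t$, define

$$v_A(\mathbf t)=\max_f|\mathcal N(\mathbf t,f)\cap\psi^{-1}(A)|\le q .$$

The maximum is taken to be zero if the view has no labeling.

**Lemma 4.3** *With probability $1-o(1)$ over $\psi$, every $A\subset[n]$ with $|A|=k$ satisfies $\mathbb E_{\mathbf t}\,v_A(\mathbf t)\le q^{3\eta}$.*

*Proof.* Fix $A$ and at most $k$ labeled views. The union of their sets $\mathcal N(\mathbf t,f)$ has at most $kq$ elements. Each is mapped into $A$ independently with probability $1/q$. By (7), more than $k\ell^2$ of them are mapped into $A$ with probability at most $2^{-k\ell^2}$.

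There are $2^{O(k\ell)}$ choices of $A$ and of the labeled views. So with probability $1-o(1)$, the bound $k\ell^2$ holds for all of them. Fix such a map $\psi$, and fix $A$.

For each view that has a labeling, choose one attaining $v_A$. Draw independent uniform views $\mathbf t_1,\dots,\mathbf t_k$. Let $\mathcal N_j$ be the set counted by $v_A(\mathbf t_j)$, and let $\mathcal R=\bigcup_{j\ge2}\mathcal N_j$. At most $k\ell^2$ tuples belong to exactly one of the sets $\mathcal N_j$. By symmetry,

$$\mathbb E|\mathcal N_1\setminus\mathcal R|\le\ell^2 .$$

Let $\Lambda$ consist of the labeled blocks induced by the chosen labelings of $\mathbf t_2,\dots,\mathbf t_k$. It has at most $ks$ members and is independent of $\mathbf t_1$. Every component of a tuple in $\mathcal N_1\cap\mathcal R$ lies in $\Lambda$ and is induced by the labeling of $\mathbf t_1$. Lemma 4.2 therefore gives

$$\mathbb E|\mathcal N_1\cap\mathcal R|\le(12s^{2\eta})^r+1=12^rq^{2\eta}+1 .$$

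Since $\ell^2\le s^{20}\le q^{2\eta}$, the two bounds add up to at most $q^{3\eta}$ for large $\ell$. □

### 4.3 The lower bound

**Theorem 4.1** *Assume rETH and fix $\varepsilon>0$. No randomized algorithm with running time polynomial in the input size approximates $\tau$ within $n^{1/3-\varepsilon}$. This holds even for $C=\Delta$, nonnegative integer matrices $X$ and $Y$, $\log d\le n^\varepsilon$, and $\rho=\mathrm{CVaR}_\alpha$ with $\alpha=n^{-1/3}$.*

*Proof.* Choose $\eta<\min\{\varepsilon,1/3\}$. Given a constraint graph, draw the blocks and $\psi$ as above, and stop with an arbitrary answer if (8) fails. Draw $n$ independent uniform views $\mathbf t_1,\dots,\mathbf t_n$. If one of them has no labeling, report that the graph is unsatisfiable.

Otherwise introduce one criterion $(u,f)$ for each $u\in[n]$ and each labeling $f$ of $\mathbf t_u$. For scenario $i\in[n]$, set

$$X_{i,(u,f)}=|\mathcal N(\mathbf t_u,f)\cap\psi^{-1}(i)|,\qquad Y_{i,(u,f)}=\begin{cases}1&i=u,\\0&i\ne u.\end{cases}$$

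We take $\alpha=k/n=n^{-1/3}$, so that $\tau=\max_{\mathbf c}T_k(X\mathbf c)/T_k(Y\mathbf c)$.

A view covers at most $2s\beta\ell\le2\ell^{1-\eta/10}$ vertices. Hence $d$, the size of the table of $\psi$, and the construction time are all $2^{O(\ell^{1-\eta/10})}$. Moreover, $\log d=O(\ell)$, while $n^\varepsilon\ge\ell^3$.

*Satisfiable graphs.* Fix a satisfying assignment. For each $u$, give weight one to the criterion defined by its restriction to $\mathbf t_u$. Then $Y\mathbf c$ is the all-ones vector, and the entries of $X\mathbf c$ sum to $nq$. All tuples involved are labeled by the same assignment, so there are at most $(s^2)^r=k$ different ones. Thus $X\mathbf c$ has at most $k$ nonzero entries, and

$$\tau\ge nq/k=q^2 .$$

*Graphs far from satisfiable.* Assume that the conclusion of Lemma 4.3 holds. For a fixed $A$ of size $k$, the sum $\sum_uv_A(\mathbf t_u)/q$ has mean at most $kq^{3\eta}$. Apply (7) and a union bound over at most $n^k$ sets. With probability $1-o(1)$,

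$$\sum_{u=1}^nv_A(\mathbf t_u)\le6nq^{3\eta}\qquad\text{for all }A\text{ with }|A|=k .$$

Take any nonzero $\mathbf c\ge0$, scaled so that $T_k(Y\mathbf c)=k$, and put $y_u=(Y\mathbf c)_u=\sum_fc_{u,f}$. The entries of $Y\mathbf c$ outside its $k$ largest are at most one, so $\sum_u[y_u-1]_+\le k$. For every $A$ of size $k$ we get

$$\sum_{i\in A}(X\mathbf c)_i\le\sum_uy_uv_A(\mathbf t_u)\le\sum_uv_A(\mathbf t_u)+qk\le7nq^{3\eta}.$$

Hence $\tau\le7q^{1+3\eta}$.

The two cases differ by the factor $q^{1-3\eta}/7=n^{1/3-\eta}/7$, which exceeds $n^{1/3-\varepsilon}$ for large $\ell$. An algorithm as in the statement would therefore contradict Fact 4.1. □

**Remark 4.1** *Since $\varepsilon$ is arbitrary and $\log d\le n^\varepsilon$, the theorem also excludes factors of the form $n^{1/3-\varepsilon}\log^{O(1)}(n+d)$. Repeating every scenario equally often changes neither $\alpha$ nor $\tau$. So for each fixed $\theta\in(0,1/3]$ and levels $\alpha=\Theta(n^{-\theta})$, the factor $1/\alpha$ of Observation 2.1 is optimal up to $n^\varepsilon$ under rETH.*

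## 5. Fixed coherent risk measures

So far the risk measure could depend on $n$. In this section a single $\rho$ is fixed on all distributions with finitely many equally likely scenarios. With $t$ ranging over the rationals in $(0,1]$, define

$$\lambda=\inf_t\varphi(t),\qquad\kappa(\rho)=\sup_t\frac{\varphi(t)}{\lambda+(1-\lambda)t},\qquad\rho_0(L)=\lambda\max L+(1-\lambda)\mathbb E(L).$$

Write $L\preccurlyeq L'$ if $\mathbb E[L-s]_+\le\mathbb E[L'-s]_+$ for all real $s$. This is the SSD preference for losses. On a common set of equally likely scenarios, it means that $L$ is bounded above by a convex combination of permutations of $L'$ (Marshall et al., 2011). Hence $L\preccurlyeq L'$ implies $\rho(L)\le\rho(L')$.

### 5.1 Comparison with the mean and the worst case

**Proposition 5.1** *For $L\ge0$ we have $\rho_0(L)\le\rho(L)$. If $\kappa(\rho)$ is finite, then also $\rho(L)\le\kappa(\rho)\rho_0(L)$.*

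*Proof.* Let $M=\max L$ and $\mu=\mathbb E(L)$, and assume $M>0$. After subdividing scenarios, take an event of small rational probability $t$ on which $L=M$. Averaging $L$ over the complement gives

$$\rho(L)\ge\mu_t+(M-\mu_t)\varphi(t),\qquad\mu_t=\frac{\mu-tM}{1-t}.$$

Since $\varphi$ is nondecreasing, letting $t\downarrow0$ proves the first claim.

For rational $t\in[\mu/M,1]$, convexity gives $L\preccurlyeq M\mathbf 1_A$, where $A$ has probability $t$. Thus $\rho(L)\le M\varphi(t)\le\kappa(\rho)(\lambda M+(1-\lambda)tM)$. Now let $t$ decrease to $\mu/M$. □

### 5.2 The approximation threshold

A *label cover instance* consists of a biregular bipartite multigraph on $U\cup W$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. Labels $a$ at $u$ and $b$ at $w$ satisfy the edge $e=uw$ if $\pi_e(a)=b$. The *value* is the largest fraction of edges that a labeling satisfies. For every $\gamma>0$ there are fixed label sets for which it is NP-hard to distinguish value one from value at most $\gamma$ (Arora et al., 1998; Raz, 1998; Feige, 1998).

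Below, $uw$ denotes a uniform random edge. We need an additional mixing property, which we obtain by a tuple construction in the spirit of Moshkovitz (2014).

**Lemma 5.1** *The above hardness holds for instances in which every $f:U\to\mathbb R$ satisfies $\operatorname{Var}(\mathbb E[f(u)\mid w])\le\gamma\operatorname{Var}(f(u))$.*

*Proof.* Fix an integer $p\ge1/\gamma$, and replace $U,\mathcal A$ by $U^p,\mathcal A^p$. A new edge consists of a position $i\in[p]$, an old edge $u_iw$, and arbitrary other coordinates. Its map applies the old map to the $i$th label.

Biregularity and value one are preserved. Fixing $i$ and the other coordinates gives a copy of the old instance, so the value cannot increase.

For centered $f$ on $U^p$, the conditional expectations $f_i=\mathbb E[f\mid u_i]$ are orthogonal, and so $\sum_i\mathbb Ef_i^2\le\mathbb Ef^2$. By Jensen's inequality, the variance of the conditional expectation of $f$ given $w$ is at most $\frac1p\sum_i\mathbb Ef_i^2\le\gamma\,\mathbb Ef^2$. □

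**Theorem 5.1** *Fix a law invariant coherent risk measure $\rho$, and consider the instances of Section 2.2.*

*(i) For every constant $\kappa'>\kappa(\rho)$, $\tau$ can be approximated within $\kappa'$ in polynomial time, given an oracle that evaluates $\rho$ to any requested precision.*

*(ii) For every constant $1\le\kappa'<\kappa(\rho)$, it is NP-hard to distinguish the instances with $\tau>\kappa'$ from those with $X\mathbf c\preccurlyeq Y\mathbf c$ for all $\mathbf c\in C$, in which $\tau\le1$. This holds even for $C=\Delta$.*

*Proof.* (i) By Proposition 5.1, $\max_{\mathbf c\in C}\rho_0(X\mathbf c)/\rho(Y\mathbf c)$ lies in $[\tau/\kappa(\rho),\tau]$. It is the largest of $n$ ratio problems, one for each scenario, with a linear numerator and a convex denominator. The denominator is at least the smallest column mean of $Y$. Bisection and weak convex optimization (Grötschel et al., 1988) solve these problems to any fixed relative accuracy.

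(ii) Choose a rational $t\in(0,1)$ with $\varphi(t)>\kappa'(\lambda+(1-\lambda)t)$. For a rational $\varepsilon\in(0,1-t)$, let $\chi$ equal $1+2\varepsilon$ with probability $\varepsilon$, and $t+\varepsilon$ otherwise. As $\varepsilon\downarrow0$,

$$\rho(\chi)=t+\varepsilon+(1+\varepsilon-t)\varphi(\varepsilon)\ \longrightarrow\ \lambda+(1-\lambda)t .$$

Fix $\varepsilon$ such that $\varphi(t)>\kappa'\rho(\chi)$, and take an instance from Lemma 5.1 with $\gamma=\varepsilon^7/32$.

The criteria are the pairs in $U\times\mathcal A$. For $\mathbf c\in\Delta$, define

$$m_u=|U|\sum_ac_{u,a},\qquad h_{w,b}=|U|\;\mathbb E\Big[\sum_{a:\,\pi_{uw}(a)=b}c_{u,a}\ \Big|\ w\Big].$$

Then $\mathbb E\,m_u=1$ and $\sum_bh_{w,b}=\mathbb E[m_u\mid w]$. A scenario consists of a uniform edge $uw$, a copy of $\chi$, and Bernoulli variables $\xi_b$ with mean $t$ for $b\in\mathcal B$, all independent. Set

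$$X\mathbf c=\sum_bh_{w,b}\,\xi_b,\qquad Y\mathbf c=m_u\,\chi .$$

Both expressions are linear in $\mathbf c$ with nonnegative coefficients. Polynomially many equally likely scenarios realize them.

*Value one.* Put weight $1/|U|$ on each label of a satisfying labeling of $U$. Then $m_u=1$ for all $u$, and each $(h_{w,b})_b$ is a unit vector. Hence $\tau\ge\varphi(t)/\rho(\chi)>\kappa'$.

*Value at most $\gamma$.* Fix $\mathbf c\in\Delta$. We show that $\mathbb E[X\mathbf c-s]_+\le\mathbb E[Y\mathbf c-s]_+$ for every $s$. For $s\le0$ this is the inequality $t\le\mathbb E\chi$.

For $s>0$, put $M=s/(t+\varepsilon)$. Obtain $\mathbf c'$ from $\mathbf c$ by scaling down the weights at each vertex $u$ so that its mass becomes $m'_u=\min\{m_u,M\}$. Let $h'$ be the corresponding array, and define

$$E=\mathbb E[m_u-M]_+,\qquad S=\{u:m'_u>s/(1+\varepsilon)\},\qquad\mu=|S|/|U| .$$

We first bound the benchmark from below. Both values of $\chi$ are at least $t+\varepsilon$, so

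$$[m_u\chi-s]_+\ge[m'_u\chi-s]_++t[m_u-M]_+ .$$

If $u\in S$ and $\chi=1+2\varepsilon$, the first term on the right is at least $\varepsilon s/2$. Therefore

$$\mathbb E[Y\mathbf c-s]_+\ge tE+\varepsilon^2s\mu/2. \tag{9}$$

On the other side, $X(\mathbf c-\mathbf c')$ is nonnegative with mean $tE$, and $X\mathbf c'\le M\le s/\varepsilon$. Hence

$$\mathbb E[X\mathbf c-s]_+\le tE+\frac s\varepsilon\,\mathbb P(X\mathbf c'>s). \tag{10}$$

It remains to prove that $\mathbb P(X\mathbf c'>s)\le16\gamma\mu/\varepsilon^4$. We distinguish two cases.

Suppose that $\mu>\varepsilon^2/4$. Label the vertices independently, giving $u$ the label $a$ with probability at least $|U|c'_{u,a}/M$, and $w$ the label $b$ with probability at least $h'_{w,b}/M$. The expected fraction of satisfied edges is at least $\mathbb E\sum_b(h'_{w,b})^2/M^2$, so this quantity is at most $\gamma$. Given $w$, the variable $X\mathbf c'$ has mean at most $tM=s-\varepsilon M$ and variance at most $\sum_b(h'_{w,b})^2$. Chebyshev's inequality gives

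$$\mathbb P(X\mathbf c'>s)\le\gamma/\varepsilon^2\le4\gamma\mu/\varepsilon^4 .$$

Suppose instead that $\mu\le\varepsilon^2/4$, and let $F(w)=\mathbb P(u\in S\mid w)$. The event $X\mathbf c'>s$ implies

$$s<\mathbb E[m'_u\mid w]\le\frac s{1+\varepsilon}+MF(w),$$

and hence $F(w)>\varepsilon^2/2$. The variable $F(w)$ has mean $\mu$ and, by Lemma 5.1, variance at most $\gamma\mu$. Chebyshev's inequality bounds the probability by $16\gamma\mu/\varepsilon^4$.

By the choice of $\gamma$, the right-hand side of (10) is at most that of (9). □

**Corollary 5.1** *Let $\rho$ be a fixed law invariant coherent risk measure. If $\rho(L)=\lambda\max L+(1-\lambda)\mathbb E(L)$ for some $\lambda\in[0,1]$, then the multivariate constraint is decided by $n$ linear programs. For every other $\rho$, deciding it is coNP-hard, even for nonnegative losses and $C=\Delta$.*

*Proof.* In the first case, for each $i\in[n]$ minimize $\rho(Y\mathbf c)-\lambda(X\mathbf c)_i-(1-\lambda)\mathbb E(X\mathbf c)$ over $C$, and check that the minimum is nonnegative. In the second case, Proposition 5.1 and translation invariance give $\kappa(\rho)>1$. Apply Theorem 5.1(ii) with $\kappa'=1$. □

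**Example 5.1** *For $\mathrm{CVaR}_\alpha$ we have $\varphi(t)=\min\{t/\alpha,1\}$ and $\lambda=0$, so the threshold is $1/\alpha$. For the mean-semideviation $\mathbb E(L)+\theta\|[L-\mathbb E(L)]_+\|_p$ with $0<\theta\le1$ and $1\le p<\infty$, we have $\varphi(t)=t+\theta(1-t)t^{1/p}$. The threshold is $1+\theta$ for $p=1$, and every constant factor is NP-hard for $p>1$.*

## 6. Conclusion and future research

We have studied multivariate coherent risk constraints with nonnegative losses and equally likely scenarios. For a fixed risk measure, no polynomial-time method improves on the constant obtained from the mean and the worst case, unless $\mathrm P=\mathrm{NP}$. Uniformly over risk measures, these two statistics give the factor $\sqrt n$, and a lifted linear program lowers the exponent to $1/3$. That exponent is optimal under rETH.

Several questions remain open. We have not determined the best exponent for CVaR at each level below $n^{-1/3}$. Theorem 4.1 uses superpolynomially many criteria, so a smaller exponent is not excluded when $d$ is polynomial in $n$. None of our lower bounds applies to a fixed number of criteria. Finally, our analysis is worst-case, and it would be useful to test whether the rounding step of Section 3.1 supplies good cuts within existing mixed integer methods.
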